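# Limits of binned calibration tests in classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaicenavicius et al. (2019) proposed to test calibration by comparing a binned estimate of the expected miscalibration with its distribution under consistency resampling. We determine what this approach can achieve with $n$ observations and a fixed number $m$ of classes. For the total variation distance and equally-sized bins, the test is asymptotically valid for every calibrated classifier if and only if the number of bins is $o(\sqrt n)$. For the squared Euclidean distance, no data-independent bins make it both valid and consistent.

We then study the detection of miscalibration $\varepsilon$, for Lipschitz calibration functions and arbitrarily distributed predictions. For $m\ge3$ and data-independent bins, the sample size needed by a valid consistency test is of order $\varepsilon^{-(2m-2)}$. The best critical values of finite-sample level reduce this to $\varepsilon^{-(m+1/3)}$, which is still suboptimal. Lastly, we construct a randomized data-dependent binning with which the same statistic, without bias correction and with only the labels resampled, attains the minimax rate for every $m$.

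## 1 Introduction

A binned estimate of miscalibration is usually positive even for a calibrated classifier, so its value is hard to interpret on its own. Vaicenavicius et al. (2019) therefore recommended reporting a p-value. Their procedure bootstraps the predictions, draws new labels from them, and recomputes the estimate. They showed that the estimate recovers the true miscalibration if first the sample size and then the resolution of the bins tend to infinity. They left the rates of different binning schemes for future work.

Fine bins are needed because deviations of opposite sign can cancel within a bin. However, we show that fine bins cause two other problems. First, the bootstrap duplicates predictions, which makes the resampled estimates too small. Second, an underconfident classifier has less label noise than it claims, which can lower the estimate enough to conceal miscalibration elsewhere.

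In this paper, we find the exact cost of each problem for data-independent bins. The lower bounds allow bins of any shape and any convex distance of the form specified below. We also show that both problems can be removed while keeping the statistic, if one resamples only the labels and chooses the bins suitably from the predictions.

## 2 Problem formulation

Let $g$ be a probabilistic classifier with values in the simplex $\Delta_{m-1}$, where $m\ge2$ is fixed. We observe i.i.d. pairs $(g_i,Y_i)$, $i=1,\dots,n$, with $g_i=g(X_i)$, and call their law a *model*. Every law on $\Delta_{m-1}\times\{1,\dots,m\}$ is a model, since $g$ may be the identity.

The calibration function is $r(p)=\mathbb P[Y\in\cdot\mid g(X)=p]$. We write
$$\delta(p):=r(p)-p,\qquad \eta:=\tfrac12\,\mathbb E\|\delta(g(X))\|_1 .$$
The model is *calibrated* if $\eta=0$.

Throughout, a *distance* is a function $d(p,q)=f(p-q)$, where $f\colon\mathbb R^m\to[0,\infty)$ is convex, vanishes only at $0$, and does not depend on $n$. The total variation (TV) and squared Euclidean distances are examples. Let $\xi_i:=e_{Y_i}-g_i$ be the residuals. If bin $B$ contains $N_B$ observations with residual sum $S_B$, the binned estimator is $\hat\eta_d=T/n$, where
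$$T:=\sum_B F(N_B,S_B),\qquad F(N,S):=Nf(S/N),\quad F(0,0):=0. \tag{1}$$
By *data-independent bins* we mean a non-random sequence of finite measurable partitions $\Phi_n$ of the simplex.

*Consistency resampling* draws $n$ predictions with replacement from $g_1,\dots,g_n$, draws a label from each, and evaluates (1) to obtain $T^*$. *Label resampling* keeps the predictions and bins and only redraws the labels, which gives $T^\circ$. The p-values are
$$p^*:=\mathbb P[T^*\ge T\mid\text{data}],\qquad p^\circ:=\mathbb P[T^\circ\ge T\mid\text{data, bins}].$$
Fix $\alpha\in(0,1)$. The *consistency test* rejects if $p^*\le\alpha$, and the *label resampling test* rejects if $p^\circ\le\alpha$.

A test has *level* $\alpha$ if it rejects every calibrated model with probability at most $\alpha$, for every $n$. Label resampling has this property whenever the bins do not depend on the labels. A test is *valid* if it meets the weaker requirement $\limsup_n\mathbb P[\text{reject}]\le\alpha$ for each fixed calibrated model. It is *consistent* if it rejects each fixed uncalibrated model with probability tending to one.

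**Example 1 (Isolated predictions)**
Consider a calibrated binary classifier whose predictions are very close to $(1/2,1/2)$ and fall into $n$ different bins. Then $\hat\eta_{\rm TV}\approx1/2$. In a resample, each prediction appears approximately $W\sim\text{Poisson}(1)$ times, and the residuals of its copies partly cancel. With independent uniform signs $s_j$, the resampled estimate concentrates near $\frac12\mathbb E|s_1+\dots+s_W|\approx0.337$. Thus the consistency test almost always rejects.

**Structure of the paper** Section 3 treats validity and Section 4 treats power. Appendix A contains the proofs for data-independent bins, and Appendix B those for data-dependent bins.

### 2.1 Related work

**Resampling** Consistency resampling is due to Bröcker and Smith (2007). Widmann, Lindsten, and Zachariah (2019) found in simulations that the resulting test rejects calibrated models too often. We are not aware of an earlier characterization of its validity. Duplicated observations also underlie the failure of the bootstrap for matching estimators (Abadie and Imbens 2008).

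**Optimal calibration tests** The closest work is that of Lee et al. (2023). For predictions with a density bounded above and below, they obtain a minimax optimal test from a *debiased* squared statistic, with rate $n^{-2/(m+3)}$ in the Lipschitz case. They also show by example that bias can mislead the uncorrected squared statistic. We find the exact rate of the uncorrected statistic over all data-independent partitions, and show that other bins make debiasing unnecessary. Kipnis (2026) discusses sharp constants and the choice of the number of bins. Chatterjee and Barber (2026) test binary calibration using products of neighboring residuals.

**Lower bounds for arbitrary tests** Our benchmark for unrestricted tests adapts the method of Ingster (1987) and the heavy and light atoms used in closeness testing (Chan et al. 2014; Diakonikolas and Kane 2016). We include its short proof for completeness and claim no novelty for it.

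## 3 Validity of consistency resampling

### 3.1 Data-independent bins

Let $L_n$ be the number of bins of $\Phi_n$, and let $L_n(Q)$ be the number that meet a set $Q$. An *interior set* is a compact subset of the relative interior of the simplex.

**Theorem 1.** *Consider the consistency test with data-independent bins.*

(i) *For the TV distance, the test is valid if $L_n=o(\sqrt n)$.*

(ii) *Suppose that $\limsup_n L_n(Q)/\sqrt n>0$ for some interior set $Q$. Then, for every distance and every $\beta>0$, there is a fixed calibrated model with $\limsup_n\mathbb P[p^*\le\alpha]\ge1-\beta$.*

(iii) *For the squared Euclidean distance, the test is never both valid and consistent.*

For bins of equal volume and a ball $Q$, the number $L_n(Q)$ is at least a constant times $L_n$. For such bins, the TV test is therefore valid if and only if $L_n=o(\sqrt n)$.

The model in (ii) is certain and correct on most inputs. Its remaining predictions occupy many sparsely populated bins. Each such bin produces a constant discrepancy as in Example 1, whereas $T$ fluctuates only on the scale $\sqrt n$.

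### 3.2 Recursive bins

Vaicenavicius et al. (2019, Appendix B) also use recursive splitting at the mean of the coordinate with the largest variance. We interpret their stopping rule as follows: a bin is split whenever it contains more than $b_n$ predictions, not all equal. A large threshold might seem to exclude sparsely populated bins, but it does not.

**Theorem 2.** *For every distance and all thresholds $1\le b_n=o(n)$, there is a fixed calibrated model such that, along a subsequence, this scheme gives $\hat\eta_d\to\mathbb Ef(\xi_1)>0$ and $p^*\to0$ in probability. This holds whether or not the bins are recomputed for each resample.*

## 4 Power of binned tests

Fix $K\ge2$. Let $\mathcal A(\varepsilon)$ be the set of models with $\eta\ge\varepsilon$ whose calibration function is $K$-Lipschitz in $\|\cdot\|_1$ on the support of $g(X)$. The distribution of the predictions is unrestricted. The *worst-case power* of a test is the infimum of its rejection probability over $\mathcal A(\varepsilon_n)$.

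A class of test sequences has *exponent* $a$ if both of the following hold:

- Whenever $\varepsilon_nn^a\to\infty$, some member has worst-case power tending to one.
- Whenever $\varepsilon_nn^a\to0$, every member has worst-case power at most $\alpha+o(1)$.

### 4.1 Data-independent bins

**Theorem 3.** *Allow any distance and any data-independent bins.*

(i) *The class of valid consistency tests has exponent*
$$\min\Big\{\frac2{m+3},\ \frac1{2m-2}\Big\}.$$

(ii) *The class of level-$\alpha$ tests that reject when $\hat\eta_d$ exceeds a critical value has exponent*
$$\min\Big\{\frac2{m+3},\ \frac3{3m+1}\Big\}.$$
*The critical value may depend on the predictions and on auxiliary randomness. If $f$ is a norm, the lower bound also holds for two-sided tests with two such critical values.*

*Both exponents are attained with the TV distance and a regular grid, using label resampling in* (ii).

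### 4.2 Data-dependent bins

The next result shows that the restriction on the bins in Theorem 3(ii) is essential.

**Theorem 4.** *Let*
$$a:=\min\Big\{\frac2{m+3},\ \frac3{2m+2}\Big\}.$$
*If $\varepsilon_nn^a\to\infty$, there is a randomized rule for partitioning the observations, using only the predictions, $\varepsilon_n$, and $K$, for which the label resampling test based on $\hat\eta_{\rm TV}$ has level $\alpha$ and worst-case power tending to one. If $\varepsilon_nn^a\to0$, every level-$\alpha$ test, binned or not, has worst-case power at most $\alpha+o(1)$.*

The rule uses small bins of nearby predictions and at most $3m+1$ further bins. Miscalibration has a first-order effect on a small bin, which can be negative. We fill $2m$ of the further bins at random, with probabilities chosen so that they compensate for this effect. Since there are few of them, they add only $O(\sqrt n)$ to $T^\circ$.

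The rule may separate equal predictions. It is designed for testing, and the resulting $\hat\eta_{\rm TV}$ need not estimate $\eta$.

### 4.3 Interpreting the exponents

Exponent $a$ corresponds to a sample size of order $\varepsilon^{-1/a}$.

| Tests | $m=2$ | $m=3$ | $m=4$ | $m=10$ | $m\ge5$ |
|---|---|---|---|---|---|
| Theorem 3(i) | $5/2$ | $4$ | $6$ | $18$ | $2m-2$ |
| Theorem 3(ii) | $5/2$ | $10/3$ | $13/3$ | $31/3$ | $m+1/3$ |
| Theorem 4 (optimal) | $5/2$ | $3$ | $7/2$ | $22/3$ | $(2m+2)/3$ |

Table 1: Values of $1/a$.

With data-independent bins, the consistency test is thus rate-optimal only for two classes. For large $m$, its sample-size exponent is almost three times the optimal one.

For $m\ge4$ it is even beaten by a crude threshold. A calibrated model satisfies $\mathbb E\hat\eta_{\rm TV}\le\sqrt{mL_n/n}$. Rejecting above $\alpha^{-1}\sqrt{mL_n/n}$ on a grid of mesh proportional to $\varepsilon$ therefore has level $\alpha$, and succeeds once $n\gg\varepsilon^{-(m+1)}$.

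## 5 Conclusion

Consistency resampling limits the number of data-independent bins that can be used safely. Keeping the predictions fixed restores validity at every sample size. For three or more classes, optimal power with the binned statistic additionally requires a different choice of bins. These are worst-case results for fixed $m$. We do not know whether a deterministic scheme with convex bins can attain the rate of Theorem 4.

# Supplementary material

## A Theoretical results on binned tests

We write $k=m-1$ and $v=e_1-e_2$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. Conditioning on $g$ means conditioning on all predictions.

Besides the Efron–Stein and Berry–Esseen inequalities, we use two published results.

- **Goldstein (2010).** Let $U_i$ be independent and centered with total variance $\sigma^2>0$, let $Z$ be standard normal, and let $\psi$ be 1-Lipschitz. Then
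$$\Big|\mathbb E\psi\big(\textstyle\sum_iU_i\big)-\mathbb E\psi(\sigma Z)\Big|\le\sigma^{-2}\sum_i\mathbb E|U_i|^3. \tag{2}$$
The bound is at most 1 if all $|U_i|\le1$.
- **Bentkus (2003).** For i.i.d. centered vectors $U_i\in\mathbb R^k$ with identity covariance, the law of $n^{-1/2}\sum_iU_i$ differs from the standard normal law by at most $C_k\mathbb E\|U_1\|_2^3/\sqrt n$ on every convex set.

### A.1 Auxiliary results

By convexity, $F$ is subadditive and $f$ is Lipschitz on bounded sets. Hence $F(N,S)\le C\|S\|_1$. Adding an observation moves $S/N$ by at most $4/(N+1)$ in $\|\cdot\|_1$, so it changes $F$ by at most $C$. For fixed bins, Efron–Stein therefore gives
$$\operatorname{Var}(T\mid g),\ \operatorname{Var}(T^\circ\mid g),\ \operatorname{Var}(T^*\mid g)\le Cn. \tag{3}$$

Let $\varphi_p(N)$ be the mean of $F(N,S)$ for $N$ calibrated observations with prediction $p$. Let $W_i\sim\mathrm{Bin}(n,1/n)$ be the number of copies of observation $i$ in the resample.

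**Lemma 1.** *For every interior set $Q$ there is $\gamma\in(0,1)$ such that $\varphi_p(1)\ge\gamma$ and $\mathbb E\varphi_p(W_1)\le(1-\gamma)\varphi_p(1)$ for all $p\in Q$ and all large $n$.*

*Proof.* The first claim follows from compactness. We have $\varphi_p(N)\le\min\{N\varphi_p(1),C\sqrt N\}$, so some fixed $N_0$ satisfies $\varphi_p(N_0)\le(N_0-1)\varphi_p(1)$ on $Q$. Thus $\mathbb E\varphi_p(W_1)\le(1-\mathbb P[W_1=N_0])\varphi_p(1)$. The probability tends to $1/(eN_0!)$. $\square$

**Lemma 2.** *Let $p,p'$ be distinct points of an interior set $Q$ that share a bin of $\Phi_n$, with $\|p-p'\|_1\le\varrho$. Let the predictions be uniform on $\{p,p'\}$. Let $P_0$ be the calibrated model, and let $P_1$ have $r\equiv\bar p:=(p+p')/2$, so that $\eta=\|p-p'\|_1/4$. Then the laws of $(g_1,\dots,g_n,T)$ under $P_0$ and $P_1$ differ by at most $C_Q\varrho$ in total variation. Moreover, uniformly in $p,p'$,*
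$$P_1[p^*\le\alpha]\le\alpha+C_Q\varrho+o(1).$$

*Proof.* Put $s_i=1$ if $g_i=p$ and $s_i=-1$ otherwise, and put $u_i=(p_{Y_i}-\bar p_{Y_i})/\bar p_{Y_i}$. Under $P_1$ all these variables are independent and centered, and $\rho^2:=\mathbb Eu_i^2\le C\varrho^2$. The likelihood ratio of $P_0$ to $P_1$ is $\prod_i(1+s_iu_i)$.

The statistic $T$ is determined by $s$ and the label counts. Conditioning on these symmetrizes the $u_i$. The likelihood ratio becomes $\sum_j E_j(s)E_j(u)/\binom nj$, where $E_j$ is the $j$th elementary symmetric polynomial. The terms are orthogonal with second moments $\rho^{2j}$. The $\chi^2$-divergence is therefore at most $\sum_{j\ge1}\rho^{2j}$, which proves the first claim.

Under $P_0$, the residual sum and, conditionally, its resampled version are sums of $n$ bounded centered i.i.d. vectors. The covariances of the summands differ by $O_P(n^{-1/2})$ and are uniformly nondegenerate on $\{x:\sum_yx_y=0\}$. Since $\{f<t\}$ is convex, Bentkus's bound gives $\sup_t|\mathbb P[T^*\ge t\mid g]-P_0[T\ge t]|\to0$ in probability. Thus $P_0[p^*\le\alpha]\le\alpha+o(1)$. The second claim follows because $p^*$ is a function of $(g,T)$. $\square$

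Suppose that $N$ labels are drawn from $p+s\varepsilon v$ with one common uniform sign $s$. The $\chi^2$-divergence of their law from that of $N$ labels drawn from $p$ is
$$\chi_N^2=\frac{(1+\rho^2)^N+(1-\rho^2)^N}2-1=\sum_{j\ge1}\binom N{2j}\rho^{4j},\qquad\rho^2=\varepsilon^2\Big(\frac1{p_1}+\frac1{p_2}\Big). \tag{4}$$

**Lemma 3.** *The worst-case power is at most $\alpha+o(1)$*

(a) *for every valid test, if $\varepsilon_nn^{2/(m+3)}\to0$;*

(b) *for every level-$\alpha$ test, if $m\ge5$ and $\varepsilon_nn^{3/(2m+2)}\to0$.*

*Proof.* (a) Let the predictions be uniform on a fixed interior $k$-dimensional cube, divided into $J\asymp\varepsilon^{-k}$ congruent subcubes. On subcube $j$ put $\delta=s_j\psi_jv$, with independent uniform signs $s_j$. Here $\psi_j$ is a $\frac12$-Lipschitz tent function that vanishes on the boundary, has average at least $\varepsilon$, and has maximum at most $C\varepsilon$. These models lie in $\mathcal A(\varepsilon)$.

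For some $0\le a_j\le C\varepsilon^2/J$ and an independent copy $s'$ of $s$, the divergence of their mixture from the fixed calibrated model satisfies
$$1+\chi^2=\mathbb E\Big(1+\sum_js_js_j'a_j\Big)^n\le\prod_j\cosh(na_j)\le\exp(Cn^2\varepsilon^{k+4})\to1.$$

(b) Take $J\asymp\varepsilon^{-k}$ points of an interior ball, $16\varepsilon$-separated in $\|\cdot\|_1$. Since $k\ge4$, we have $\theta:=n/J\to0$. Independently give each point weight 1 with probability $\theta$, and weight $\theta$ otherwise. The predictions follow the normalized weights.

Under the null, put $\delta=0$. Under the alternative, put $\delta=\pm4\varepsilon v$ with independent signs at the points of weight $\theta$, and $\delta=0$ elsewhere. Each kind of point has total weight $(1+o_P(1))n$, so the alternative lies in $\mathcal A(\varepsilon)$ with probability tending to one.

Observe independent Poisson numbers of labels at the points, with the weights as means. With probability tending to one, this experiment contains an i.i.d. sample of size $n$. Its points are independent under both mixtures. By (4), with $4\varepsilon$ in place of $\varepsilon$, each point has $\chi^2$-divergence at most
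$$\sum_{N\ge2}\frac{(\theta^N/N!)^2}{\theta e^{-1}/N!}\,2^N\rho^4\le C\theta^3\varepsilon^4 .$$
The claim follows since $J\theta^3\varepsilon^4\asymp n^3\varepsilon^{2m+2}\to0$. $\square$

### A.2 Proofs

**Proof of Theorem 1(i).** If $g(X)$ is almost surely a vertex, then $T=T^*=0$ and $p^*=1$. Otherwise, almost surely $\sum_i(1-\|g_i\|_2^2)\ge cn$ for large $n$. We condition on the predictions and write $L=L_n$.

Stack the bin sums into $S\in\mathbb R^{mL}$, so that $2T=\|S\|_1$, and define $S^*$ likewise. Let $S^P$ use the first $\mathrm{Poisson}(n)$ draws of the resampling sequence instead of the first $n$. Then
$$\mathbb E\|S^P-S^*\|_1\le(mL\sqrt n)^{1/2}=o(\sqrt n).$$
Let $G$ be centered Gaussian with the covariance of $S$. Each of $S,S^P,G$ is a sum of $n$ independent centered vectors, the $i$th supported on the bin of $g_i$. Corresponding summands have equal covariances and bounded third moments.

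*Gaussian approximation.* Choose $R$ with $\sqrt n\ll R^2\ll n/L$, which is possible because $L=o(\sqrt n)$. Put $H(x)=\sum_j(x_j^2+R^2)^{1/2}$. Its $l$th derivative in direction $u$ is bounded by $CR^{1-l}\|u\|_1^l$ for $l=1,2,3$.

Fix a function $\zeta$ with three bounded derivatives. Replace the summands of $S$ or $S^P$ one at a time by Gaussian ones, as in Lindeberg's method. By Taylor's theorem, the expectation of $\zeta((H-t)/\sqrt n)$ changes in total by at most
$$Cn\big(n^{-3/2}+n^{-1}R^{-1}+n^{-1/2}R^{-2}\big)=o(1),$$
uniformly in $t$.

The remainder $H(x)-\|x\|_1$ is a sum of 1-Lipschitz functions of single coordinates, each with values in $[0,R]$. For each of $S,S^P,G$ the bins are independent, so the remainder has variance at most $Lm^2R^2=o(n)$.

By (2), the three means of the remainder differ by $O(L)=o(\sqrt n)$. For $S^P$ we use here that a coordinate $U$ of a compound Poisson summand has $\mathbb EU^4\le4\mathbb EU^2$, and hence $\mathbb E|U|^3\le2\mathbb EU^2$. Consequently, the expectations of $\zeta((\|\cdot\|_1-t)/\sqrt n)$ for $S$, $S^*$, and $G$ agree up to $o(1)$, uniformly in $t$.

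*Anti-concentration.* Let $\sigma_B^2=\mathbb E\|G_B\|_2^2$, so that $\sum_B\sigma_B^2\ge cn$. The laws of $\|\mathcal N(0,\Sigma)\|_1$ with $\operatorname{tr}\Sigma=1$ form a compact family without atoms. Their variances are therefore bounded below and their third moments above. They give mass at most $\omega(x)$ to any interval of length $x$, where $\omega(x)\to0$ as $x\to0$.

Consider an interval of length $x\sqrt n$, with $x\le1$. If some $\sigma_B\ge\sqrt{xn}$, then $\|G\|_1$ lies in the interval with probability at most $\omega(\sqrt x)$. Otherwise, Berry–Esseen over the bins bounds this probability by $C\sqrt x$.

Taking for $\zeta$ smooth approximations of a step function, we obtain $\sup_t|\mathbb P[T^*\ge t\mid g]-\mathbb P[T\ge t\mid g]|\to0$. Hence $p^*-p^\circ\to0$. Since $\mathbb P[p^\circ\le x]\le x$ for all $x$, the test is valid. $\square$

**Proof of Theorem 1(ii).** Take $\gamma$ from Lemma 1, put $\lambda=\gamma/2$, and let $\tau>0$ be small. For some $c_0>0$, infinitely many $n$ satisfy $L_n(Q)\ge2c_0\sqrt n$. Among them we choose $n_1<n_2<\cdots$ recursively, with $n_0=1$.

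At stage $j$, select a set $A_j$ of $J_j=\lfloor c_0\sqrt{n_j}\rfloor$ points of $Q$ in different bins of $\Phi_{n_j}$. Avoid the bins that contain $e_1$ or an earlier atom. Give each point mass $\lambda/n_j$, with $n_j$ so large that $A_j$ has mass at most $\tau2^{-j}/n_{j-1}$. After all stages, put the remaining mass at $e_1$, and let the model be calibrated.

We compare $\mathbb ET$ and $\mathbb ET^*$ at $n=n_j$.

*Later atoms.* The expected number of observations at later atoms is $o(1)$, in both the sample and the resample. Deleting them changes both means by $o(1)$.

*Earlier atoms.* Suppose that a bin contains a nonempty set $A$ of earlier atoms, with count $N_A$, and possibly also $e_1$. Observations at $e_1$ have zero residual. Writing $f'(0;\cdot)$ for the directional derivative, convexity gives
$$f'(0;S_B)\le F(N_B,S_B)\le F(N_A,S_B).$$
Divided by $\sqrt n$, both bounds have means converging to $\mathbb Ef'(0;G_A)$, where $G_A$ is the Gaussian limit of $S_B/\sqrt n$. This follows from the central limit theorem and bounded second moments. The resample has the same limit.

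The laws of these bounds involve only masses that are already fixed, and there are finitely many sets $A$. We can therefore choose $n_j$ so large that these bins contribute at most $\sqrt{n_j}/j$ to the difference of the means.

*Current atoms.* The bin of $p\in A_j$ contains exactly one observation with probability at least $\lambda(1-\lambda)$. It thus contributes at least $\lambda(1-\lambda)\varphi_p(1)$ to $\mathbb ET$. By subadditivity and Lemma 1, it contributes at most $\lambda(1-\gamma)\varphi_p(1)$ to $\mathbb ET^*$. The difference is at least $\gamma^3/4$.

Altogether, $\mathbb ET-\mathbb ET^*\ge c\sqrt n$ for large $j$, with $c$ independent of $\tau$.

An observation differs from $(e_1,1)$ with probability at most $\tau$, so Efron–Stein gives $\operatorname{Var}T\le C\tau n$. The same bound holds for $T^*$, viewed as a function of the predictions and the independent resampling variables. Indeed, replacing $g_i$ changes $T^*$ by at most $CW_i$, where $\mathbb EW_i^2\le2$. Replacing one draw changes it by at most $C$. Each change is nonzero with probability at most $2\tau$, conditionally on the resampling variables.

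Let $t$ be the midpoint of the two means. Then $\mathbb P[T\le t]+\mathbb P[T^*\ge t]\le C\tau$, and Markov's inequality gives
$$\mathbb P[p^*>\alpha]\le\mathbb P[T\le t]+\alpha^{-1}\mathbb P[T^*\ge t]. \tag{5}$$
This is at most $\beta$ for small $\tau$. $\square$

**Proof of Theorem 1(iii).** Fix an interior ball $Q$. If $L_n(Q)$ is unbounded, repeat the preceding construction with $J_j=j(1+\sum_{i<j}J_i)$.

The contributions of $A_j$ to $T$ and $T^*$ have means differing by at least $\gamma^3J_j/4$. Their variances are $O(J_j)$ by the same Efron–Stein argument. For the squared distance, every bin has expected contribution at most 1, so the earlier atoms contribute $o_P(J_j)$. Later atoms are absent with probability tending to one. Thus the right side of (5) tends to zero for a suitable $t$, and the test is not valid.

If instead $L_n(Q)\le L$ for all $n$, choose $L+1$ points of $Q$ within distance $\varrho$ of one another. Some fixed pair shares a bin infinitely often. For small $\varrho$, Lemma 2 shows that the test is not consistent. $\square$

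**Proof of Theorem 3, upper bounds.** We may assume $\varepsilon\to0$. Use a grid with $L\asymp\varepsilon^{-k}$ bins of diameter at most $h=\varepsilon/(2K+2)$. Both exponents are at most $2/(m+3)$ and at most $3/(3m+1)$, so
$$n\varepsilon^2/\sqrt L\to\infty,\qquad n\varepsilon^{4/3}/L\to\infty. \tag{6}$$
In (i) we also have $L=o(\sqrt n)$, so the consistency test is valid.

Condition on the predictions, and fix a class $y$ and a nonempty bin with $N$ observations. Let $\mu$ and $\sigma^2$ be the mean and variance of $S_{B,y}$. Under either resampling scheme, this sum has mean zero and variance $\sigma_0^2=\sum_i g_{iy}(1-g_{iy})$.

With bars denoting bin averages of coordinate $y$, we have $\sigma_0^2\le N\bar g(1-\bar g)$ and $\sigma^2\ge N\bar r(1-\bar r)-NK^2h^2$. Hence
$$\sigma_0\le\sqrt{\sigma^2+|\mu|}+Kh\sqrt N.$$

Put $\kappa=\sqrt{2/\pi}$. We claim that $\mathbb E|t+Z|\ge\kappa\sqrt{1+t^2}$. Equality holds at zero, so it suffices to show that $\int_0^te^{-s^2/2}ds-t/\sqrt{1+t^2}\ge0$ for $t\ge0$. This function starts at zero and has a positive limit. Its derivative changes sign once, from positive to negative, which proves the claim.

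Separating the cases $|\mu|\ge2$ and $|\mu|<2$ also gives
$$\sqrt{\sigma^2+\mu^2}-\sqrt{\sigma^2+|\mu|}\ge\frac{\mu^2}{4(\sqrt N+|\mu|)}-1.$$
By (2), the mean of $|S_{B,y}|$ is at least $\kappa\sqrt{\sigma^2+\mu^2}-1$, while its resampled mean is at most $\kappa\sigma_0+1$. Put $M=\sum_{B,y}|\mu|$. Summing and applying Cauchy–Schwarz, we find that $\mathbb E[T\mid g]$ exceeds either resampled mean by at least
$$\frac{cM^2}{\sqrt{nL}+M}-C\big(L+\varepsilon\sqrt{nL}\big). \tag{7}$$

We have $M\ge\sum_i\|\delta(g_i)\|_1-n\varepsilon/2$. The sum has mean $2n\eta$ and variance at most $4n\eta$, so $M\ge n\varepsilon$ with probability tending uniformly to one. The first term of (7) is then at least $c\min\{n\varepsilon,n^{3/2}\varepsilon^2/\sqrt L\}$. By (6), this is of larger order than $L+\varepsilon\sqrt{nL}+\sqrt n$. Chebyshev's inequality and (3) complete the proof. $\square$

**Proof of Theorem 3, lower bounds.** Lemma 3(a) covers $m=2$, so let $m\ge3$.

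(i) Let $Q$ be a ball of small diameter $\varrho$ inside a fixed interior ball. By Theorem 1(ii), validity forces $L_n(Q)=o(\sqrt n)$. By packing, two points of $Q$ at distance at least $c\varrho n^{-1/(2k)}$ share a bin. Lemma 2 bounds the worst-case power by $\alpha+C\varrho+o(1)$, and $\varrho$ is arbitrary.

(ii) Since $f(0)=0<f(e_2-e_1)$, there is an interior ball near $e_1$ on which $f(e_2-p)-f(e_1-p)\ge\gamma_0>0$. Inside it, take a ball of small diameter $\varrho$, and inside that, two balls at distance at least $\varrho/2$ from each other.

Put $\varepsilon=c_0n^{-3/(3m+1)}$, where $c_0$ is chosen below. It suffices to find a model in $\mathcal A(\varepsilon/2)$ with power at most $\alpha+C\varrho+o(1)$.

In the two balls, choose $4\varepsilon$-separated sets $A_1,A_2$ with $J=\lfloor c_1\varepsilon^{-k}\rfloor$ points each, where $c_1=c_1(\varrho)$. If two of these $2J$ points share a bin, Lemma 2 provides the required model. We therefore assume that they occupy different bins.

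Give each point of $A_2$ mass $\lambda/n$, for a small constant $\lambda$, and spread the rest uniformly over $A_1$. With $\bar N=n/J$, we have
$$\bar N\asymp\varepsilon^{-4/3},\qquad\sqrt n\ll J\ll n.$$
Compare the calibrated model with the alternatives
$$\delta(p)=s_p\varepsilon v\quad(p\in A_1),\qquad\delta(p)=tv\quad(p\in A_2).$$
Here the $s_p$ are independent uniform signs and $|t|\le t_0:=\varrho/8$. For large $n$, all these alternatives lie in $\mathcal A(\varepsilon/2)$.

Use the same predictions for the null and for the mixture over $s$. Couple their label sequences maximally, independently in each bin. Let $T,F$ refer to the null and $T',F'$ to the mixture.

*Bins of $A_1$.* For a bin with $N$ observations and $q=1,2$, we claim that
$$\mathbb E|F'-F|^q\le CN^{1+q/2}\varepsilon^2. \tag{8}$$
If $N\rho^2\le1$, then (4) gives $\chi_N\le CN\varepsilon^2$. The left side of (8) is at most $\int F^q\,|dP'-dP|\le(\mathbb EF^{2q})^{1/2}\chi_N$, and $\mathbb EF^{2q}\le CN^q$. If $N\rho^2>1$, use the bound $C(\sqrt N+N\varepsilon)^q$ instead.

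The total contribution of these bins to $\mathbb E[T'-T]$ thus has absolute value at most
$$CJ\bar N^{3/2}\varepsilon^2\le C_\varrho\,c_0^{(3m+1)/2}J.$$

*Bins of $A_2$.* With one observation, the mean changes by $-t\,(f(e_2-p)-f(e_1-p))$. With $N\ge2$ observations it changes by at most $CN|t|$, and $\mathbb E[N;N\ge2]\le\lambda^2$. For small $\lambda$, the total contribution therefore has sign opposite to $t$ and absolute value at least $c|t|J$.

Choose $c_0$ so small that $\mathbb E[T'-T]\le-cJ$ at $t=t_0$ and $\mathbb E[T'-T]\ge cJ$ at $t=-t_0$. By continuity, the mean vanishes at some $t_*$ in between.

*Fluctuations.* By (8),
$$\mathbb E\operatorname{Var}(T'-T\mid g)\le CJ(\bar N^2\varepsilon^2+1)=o(n).$$
Adding an observation to a bin changes $F$ by a bounded function of $N+1$ labels. By (4), it therefore changes $\mathbb E[F'-F\mid g]$ by at most $C(N+1)\varepsilon^2$ on $A_1$, and by at most $C$ on $A_2$. Efron–Stein gives
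$$\operatorname{Var}\mathbb E[T'-T\mid g]\le C(n\bar N^2\varepsilon^4+J)=o(n).$$

For a one-sided test, take $t=t_0$. Then $T'<T$ with probability tending to one, so the average power is at most $\alpha+o(1)$.

For a two-sided test and a norm $f$, take $t=t_*$. Then $T'-T=o_P(\sqrt n)$. With probability tending to one, at least $J/2$ bins of $A_1$ contain between $\bar N/2$ and $2\bar N$ observations. Given $g$, their contributions $f(S_B)/\sqrt{\bar N}$ are independent and have bounded third moments. Their variances are bounded below by the central limit theorem.

By Berry–Esseen, $T$ lies within $o(\sqrt n)$ of either critical value with probability $o(1)$. The average power is again at most $\alpha+o(1)$. In both cases, some choice of signs does no better than the average. $\square$

## B Binning schemes

### B.1 Recursive splitting

**Proof of Theorem 2.** Let the predictions lie on an interior segment, parametrized affinely by $x\in[0,1]$. The scheme then splits at the mean of $x$. We construct the law of $x$ from nested intervals, starting with $[0,1]$, and let the model be calibrated.

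At stage $j$ there are $J$ disjoint closed intervals of equal mass, with gaps at least $D>0$. Choose $n=n_j>n_{j-1}$ with $Jb_n\le n/j$. Shrink each interval to a *cluster* $[z,z+\ell]$ with $0<\ell<D/n$. With $\theta=1/(3n)$, divide its mass equally among the intervals
$$[z+\ell\theta^i,\ z+2\ell\theta^i],\qquad i=1,\dots,n^3.$$
These form stage $j+1$. With probability at least $1-1/n$, the $n$ observations lie in different intervals of stage $j+1$. Assume this event.

If a bin contains observations from several clusters, its mean lies strictly between the two outermost of these clusters, because $D/n>\ell$. A cluster that is cut becomes outermost in both resulting bins. Hence each cluster is cut at most once while it shares a bin with another cluster.

If a bin contains observations from only one cluster, let $x_1>x_2$ be the two largest. Its mean is at least $z+(x_1-z)/n>x_2$, so a split removes exactly one observation.

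Thus all but at most $2Jb_n=o(n)$ observations end up alone in their bins, and $T=\sum_if(\xi_i)+o_P(n)$. This proves the claim about $\hat\eta_d$.

Any partition of the simplex keeps the copies of an observation together. Writing $S_i^*$ for their residual sum, subadditivity gives $T^*\le\sum_iF(W_i,S_i^*)$. Given $g$, this sum has variance $O(n)$ and, by Lemma 1, mean at most $(1-\gamma)\sum_i\varphi_{g_i}(1)$. Since $n^{-1}\sum_i\varphi_{g_i}(1)\to\mathbb Ef(\xi_1)>0$, we obtain $p^*\to0$. $\square$

### B.2 An optimal scheme

**Proof of Theorem 4.** The lower bound is Lemma 3, and for $m=2$ the upper bound is Theorem 3(ii). Let $m\ge3$. By decreasing $\varepsilon=\varepsilon_n$, we may assume $\varepsilon\le n^{-a}\log n$. All estimates below are uniform over $\mathcal A(\varepsilon)$.

*Cells.* Choose $h\asymp\varepsilon$ such that $1/h$ is an even integer and $(K+1)mh\le\varepsilon/(4m)$. The sets $\{p_y\ge1-h\}$ are the *vertex cells*.

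Divide $[h,1-h)$ into half-open intervals of length $h$. Divide $[0,h)$ dyadically toward zero until the lowest interval has length at most $1/n$. The nonempty intersections of the simplex with products of these intervals are the *ordinary cells*. On every cell, $\delta$ varies by at most $\varepsilon/(4m)$ in $\|\cdot\|_1$.

For an ordinary cell $V$, let $u_{V,y}$ be the infimum of $\min\{p_y,1-p_y\}$ on $V$. Let $u_V$ be the larger of $h$ and the second smallest $u_{V,y}$.

A cell is determined, up to $C$ choices, by the intervals of $k$ coordinates other than a largest one. If $h\le t<1/(4m)$ and $u_V\le t$, then two of these coordinates are at most $2t$. Hence, for all $t\in[h,1]$, at most $C(t/h+\log n)^2h^{2-k}$ cells have $u_V\le t$. Summing over dyadic $t$ gives
$$\sum_V1/u_V\le C\varepsilon^{-k}. \tag{9}$$

*Groups.* Put
$$b=\Big\lfloor\min\Big\{\frac1{4h},\frac1{\sqrt n\,\varepsilon^3}\Big\}\Big\rfloor\quad(m\le7),\qquad b=2\quad(m\ge8).$$
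For $m\le7$ we have $a>1/6$, so $b\to\infty$. In each ordinary cell, divide the observations in index order into groups of size $b$ and at most one smaller group.

For a group of size $N$ and a class $y$, put
$$\Psi_y(q):=\mathbb E\Big|\sum_{i=1}^N(I_i-g_{iy})\Big|,\qquad I_i\sim\text{Bernoulli}(q_i)\text{ independent}.$$
This function is multilinear in $q$. Let $a_{iy}\in[-1,1]$ be its $i$th partial derivative at $q=(g_{iy})_i$.

Each group has a weight $w$, which equals 1 except for pairs when $m\ge8$. For such a pair $p,p'$, put $x_y=\min\{p_y,1-p_y\}$, define $x_y'$ likewise, and set
$$w=\prod_y\frac{2\sqrt{x_yx_y'}}{x_y+x_y'}.$$
The product omits coordinates in the lowest interval. In every other interval, $x_y$ and $x_y'$ are within a factor of two, so $c\le w\le1$.

*Bins.* Each vertex cell is a bin. There are also $2m$ *guard bins* $(y,\pm)$ and one remainder bin. Treat the groups independently as follows.

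- With probability $w/(m+1)$, keep the group as a bin.
- For each $y$, with probability $w/(m+1)$, dissolve the group for class $y$. Each member $i$ then independently enters the guard bin $(y,\operatorname{sign}a_{iy})$ with probability $|a_{iy}|$.
- Put all observations not otherwise assigned in the remainder bin.

The $m+1$ options in the first two items are mutually exclusive. The rule does not use labels, so the test has level $\alpha$.

*Cancellation of first-order terms.* Let $\Theta$ be the sum of $\Psi_y((g_{iy})_i)$ over all classes and kept groups. There are at most $3m+1$ other bins, so the resampled mean of $2T^\circ$ is at most $\Theta+C\sqrt n$. By (3), it suffices to prove that $(2T-\Theta)/\sqrt n\to\infty$ in probability.

For the guard bin $(y,\pm)$, use $\|S_B\|_1\ge\mp S_{B,y}$. This gives
$$2T-\Theta\ge\sum_{\text{groups}}U+\sum_{\text{vertex cells}}\|S_V\|_1. \tag{10}$$
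For a kept group, $U$ is its $\|S\|_1$ minus its share of $\Theta$. For a group dissolved for $y$, $U$ is the sum of $-\operatorname{sign}(a_{iy})\xi_{iy}$ over its members in guard bins. Otherwise $U=0$. By the choice of the probabilities,
$$\mathbb E[U\mid g]=\frac w{m+1}\sum_yR_y,$$
where
$$R_y:=\Psi_y\big((r_y(g_i))_i\big)-\Psi_y\big((g_{iy})_i\big)-\sum_ia_{iy}\delta_y(g_i).$$

In the next two steps we condition on the cell memberships. The groups are then independent, and the members of each group are i.i.d.

*The remainders are almost nonnegative.* Let $m\le7$. Fix a group with $N\ge2$ and suppress $y$; for singletons, $R_y=0$. The second difference of $|x|$ is $2(1-|x|)_+$, so Taylor's formula gives
$$\mathbb ER_y=N(N-1)\int_0^1(1-t)\,\mathbb E\big[\delta_1\delta_2\,\Gamma_t(g_1+g_2)\big]\,dt. \tag{11}$$
Here $\delta_i=\delta_y(g_i)$ and
$$\Gamma_t(s):=2\,\mathbb E\Big(1-\Big|\sum_{i\ge3}(I_i-g_i)+1-s\Big|\Big)_+,$$
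where $I_i$ has conditional success probability $g_i+t\delta_i$. The function $\Gamma_t$ is nonnegative and 2-Lipschitz.

If $\delta_y$ has constant sign on the cell, (11) is nonnegative. Otherwise $|\delta_y|\le Ch$ there. Replacing $\Gamma_t(g_1+g_2)$ by $\Gamma_t(2\mathbb Eg_1)$ then changes the integrand by at most $Ch^3$ and makes it nonnegative. Thus $\mathbb ER_y\ge-CN^2h^3$. The total negative contribution is at most $Cnbh^3=O(\sqrt n)$.

Let $m\ge8$. No cell straddles $p_y=1/2$, so direct evaluation gives $R_y=2(x_y+x_y')\delta_y(p)\delta_y(p')$. If coordinate $y$ lies in the lowest interval, then $|R_y|\le4/n$. Otherwise
$$wR_y=4\sqrt{x_yx_y'}\;\delta_y(p)\delta_y(p')\prod_{z\ne y}\frac{2\sqrt{x_zx_z'}}{x_z+x_z'},$$
with the same omissions as in $w$. This is a positive semidefinite kernel in $(p,p')$, because $1/(x+x')=\int_0^\infty e^{-tx}e^{-tx'}dt$. Hence $\mathbb E[wR_y]\ge0$, and the total negative contribution is $O(1)$.

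*The gain in a miscalibrated cell.* Put $D_V=\|\mathbb E[\delta(g(X))\mid g(X)\in V]\|_1$. Consider an ordinary cell with $D=D_V\ge\varepsilon$, and write $u=u_V$.

The coordinates of $\delta$ sum to zero. Hence one coordinate is at least $D/(4m)$ throughout the support in $V$, and another is at most $-D/(4m)$. Since $r\ge0$, the latter has $u_{V,y}\ge h$. One of the two therefore has $u_{V,y}\ge u$. For this class and $N\ge2$, we claim that
$$\mathbb E[wR_y]\ge c\,G_V(N),\qquad G_V(N):=\min\{ND,N^2D^2\}\min\{Nu,N^{-1/2}\}. \tag{12}$$

For $m\ge8$, this follows from the formula for $R_y$. For $m\le7$, we may assume that the coordinate is at most $1/2$, by exchanging successes and failures. The integrand of (11) is nonnegative, so we may restrict to $t\le\min\{1/2,1/(4ND)\}$.

Put $\lambda=N\mathbb Eg_1$. Then $|\sum_ig_i-\lambda|\le Nh\le1/4$. Moreover, $A:=\sum_{i\ge3}I_i$ is $\mathrm{Bin}(N-2,q)$, with $|Nq-\lambda|\le1/4$ and $q\le5/8$.

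- If $\lambda<1/2$, then $\mathbb P[A=0]\ge1/4$, which gives $\Gamma_t\ge Nu/2$.
- If $\lambda\ge1/2$, let $j+1\ge1$ be an integer nearest to $\lambda$. Then $0\le j\le N-2$ and $|j-\mathbb EA|\le C$. Also, either $j=0$ or $\mathbb EA\ge5/12$. Stirling's formula gives $\mathbb P[A=j]\ge c/\sqrt N$, and hence $\Gamma_t\ge\frac12\mathbb P[A=j]\ge c/\sqrt N$.

Substitution in (11) proves (12).

*Summing the gains.* We now remove the conditioning. Let $\nu_V$ be the expected count of cell $V$. For an ordinary cell with $D_V\ge\varepsilon$, let $H_V$ be the sum of $G_V(N)$ over its groups with $N\ge2$.

The function $G_V$ is increasing and satisfies $G_V(2N)\le8G_V(N)$. If $\nu=\nu_V\le2$, the count is at least 2 with probability at least $c\nu^2$. If $\nu>2$, it is at least $\max\{2,\nu/2\}$ with probability at least $c$. Therefore
$$\frac{\mathbb EH_V}{\nu D}\ge c\begin{cases}\nu Du,&\nu\le2,\\ \min\{1,\nu D\}\min\{\nu u,\nu^{-1/2}\},&2<\nu\le b,\\ \min\{1,bD\}\min\{bu,b^{-1/2}\},&\nu>b.\end{cases} \tag{13}$$

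The bound on the variation of $\delta$ gives $2n\eta-n\varepsilon/4\le\sum_V\nu_VD_V\le2n\eta$. The cells with $D_V\ge\varepsilon$ thus carry at least $n\eta/2$ of this sum. By (9), for a small constant $c'$, the ordinary cells with $\nu Du<c'n\varepsilon^{k+1}$ carry at most $n\eta/4$.

On the remaining ordinary cells, use $\varepsilon\le D\le2$, $u\ge h$, and $b\le C/\varepsilon$. The right side of (13) is then at least $c\Lambda$, where
$$\Lambda:=\min\Big\{n\varepsilon^{k+1},\ \sqrt{n\varepsilon^{k+2}},\ b^2\varepsilon^2,\ \sqrt b\,\varepsilon\Big\}\le C.$$
A vertex cell contributes at least $\nu_VD_V-O_P(\sqrt n)$ to (10). The total expected gain is consequently at least $cn\eta\Lambda-C\sqrt n$.

*Fluctuations.* A group satisfies $\mathbb EU^2\le C(N+N^2D_V^2)$, since $Nh\le1$. Given the cell memberships, the variance of $\sum U$ thus has expectation at most $C(n+nb\eta)$.

Changing a count by one changes $H_V$ by at most $C\sqrt b\,D_V$. Efron–Stein gives $\operatorname{Var}\sum_VH_V\le Cnb\eta$. Since $b\le C/\varepsilon$ and $\eta\ge\varepsilon$, we conclude that
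$$2T-\Theta\ge cn\eta\Lambda-O_P(\sqrt n\,\eta/\varepsilon).$$

It remains to check that
$$\sqrt n\,\varepsilon\Lambda=\min\Big\{n^{3/2}\varepsilon^{m+1},\ n\varepsilon^{(m+3)/2},\ \sqrt n\,b^2\varepsilon^3,\ \sqrt{nb}\,\varepsilon^2\Big\}\to\infty.$$
The first two terms diverge because $\varepsilon n^a\to\infty$. For $m\ge8$, the last two diverge because $a\le1/6$. For $m\le7$, they are at least $c\min\{\sqrt n\,\varepsilon,b\}$ and $c\min\{n\varepsilon^3,\sqrt n\,\varepsilon\}^{1/2}$, respectively. Both diverge because $b\to\infty$ and $a\le1/3$. $\square$
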